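# Koopman Data-Driven Predictive Control Can Have Zero Stability Margin: Counterexamples and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the guarantees of the Koopman data-driven predictive controller of de Jong, Breschi, Schoukens and Lazar can be taken. Their proofs treat the multi-step predictor as the iterate of a one-step model. We show that without this property the guarantees can fail, even in approximate form. For a fixed stable linear plant with box constraints, there are open sets of predictors, arbitrarily close to the exact one, for which the controller becomes infeasible or keeps the state away from the origin, whatever the regularization. Both failures occur with zero one-step error, for least-squares predictors obtained from noiseless data and suitably chosen, nearly exact observables. On this plant, every scheme that corrects the initial state, predictions or state constraints under a quadratic penalty of weight $\lambda$ has margin $O(\lambda^{-1/2})$ against predictor errors. A modified interpolation attains this order for all stable linear plants with convex constraints and strict terminal conditions. Finally, for iterated models with convex constraints, we lower the constant in the average cost bound from $\lambda$ to $\lambda/2$, and show with a second-order cone example that $1/2$ is optimal.

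## I. INTRODUCTION

Koopman model predictive control (MPC) replaces a nonlinear plant by a linear model of lifted measurements, so that only a convex program has to be solved online [2]. De Jong et al. [1] proposed a data-driven version, called KDPC. It fits all prediction steps directly by least squares and takes its terminal ingredients from the first step. Following Köhler and Zeilinger [3], it starts each prediction on the segment between the measurement and the previous prediction. A penalty of weight $\lambda$ pulls this point toward the measurement. The scheme is stated to be recursively feasible and input-to-state stable (ISS) with respect to the one-step prediction error. Tan et al. [4] cite these guarantees and ask whether the technique can be adapted to their causal multi-step predictors.

The proofs in [1], however, replace the fitted predictor by the iterate of its first step. Separately fitted steps are known to be inconsistent in general, which obstructs the usual shifting argument. Existing remedies are robust multi-rate designs [5], [6] and the substitution of earlier predictors under a variable horizon [7]. These constructions leave open whether a small inconsistency has only a small effect on KDPC.

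Several earlier results bear on this question. Hard output constraints can destabilize dynamic matrix control [8]. Nonlinear MPC can have zero robustness to disturbances, whereas linear MPC with convex constraints is robust in the interior of its feasible set [9]. Our examples work at the boundary of that set, where inequalities without a strictly feasible point are sensitive to perturbations [10]. Penalized relaxations of the initial state give ISS for stable state-space models [11]. We know of no earlier upper bound on the predictor error that such relaxations tolerate, and of no lower bound on the gain in [1].

In this work we make three contributions. Firstly, we show that an arbitrarily small inconsistency can destroy either guarantee of KDPC. The predictors involved can be causal and can come from the least-squares step of [1]. Secondly, we show that the best worst-case margin of a quadratically penalized relaxation has order exactly $\lambda^{-1/2}$ for stable linear plants. Thirdly, for consistent predictors and convex constraints, we find the optimal constant in the error gain. The horizon is fixed throughout, and constants may depend on it.

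Section II states the problems. Section III determines predictors that least squares can return, and Section IV contains the main results. Section V traces one closed-loop trajectory, and Section VI concludes.

*Notation and basic definitions.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $[z]_i$ for the $i$-th entry of $z$, and $\operatorname{col}$ for vertical stacking. A matrix is Schur if its spectral radius is below one. Class $\mathcal K$ consists of the continuous, strictly increasing functions that vanish at zero. The constant $C$ may change from line to line.

## II. PRELIMINARIES & PROBLEM STATEMENT

Consider a plant with input $u\in\mathbb R^m$, and let $\mathbf x_{\rm ini}(k)$ collect its inputs and outputs over the last $T_{\rm ini}$ instants. Continuous observables $\varphi$ with $\varphi(0)=0$ give the lifted measurement $\varphi_k:=\varphi(\mathbf x_{\rm ini}(k))\in\mathbb R^L$.

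A *predictor* is a matrix $\Pi=[\Psi\ \ \Gamma]$ that maps $z_0$ and $\mathbf u=\operatorname{col}(u_0,\dots,u_{N-1})$ to $\mathbf z=\operatorname{col}(z_1,\dots,z_N)$. We call it *Toeplitz* if it has the causal form
$$z_j=\Psi_jz_0+\sum_{i<j}G_{j-1-i}u_i .$$
The *rollout* $\Pi(A,B)$ is the case $\Psi_j=A^j$, $G_j=A^jB$. For any predictor, $\tilde A$ and $\tilde B$ denote the coefficients of $z_0$ and $u_0$ in $z_1$.

A *design* consists of a horizon $N$, matrices $Q,R,P\succ0$ and $K$, and compact convex sets $\mathbb X_T\subseteq\mathbb X_z$ and $\mathbb U$, each with the origin in its interior.

**Assumption II.1.** With $A_K:=\tilde A+\tilde BK$,
$$A_K^\top PA_K-P+Q+K^\top RK\preceq0,\qquad A_K\mathbb X_T\subseteq\mathbb X_T,\qquad K\mathbb X_T\subseteq\mathbb U. \tag{1}$$

This is the terminal assumption of [1], with the sign used in the proofs there. A design is *strict* for $(A,B)$ if (1) holds for all $(\tilde A,\tilde B)$ near $(A,B)$.

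Let $l(z,u):=z^\top Qz+u^\top Ru$. For a *correction* $r=(r_0,r_1,r_2)$, consider
$$
\begin{aligned}
\min_{\mathbf u\in\mathbb U^N}\quad&J:=z_N^\top Pz_N+\sum_{i=0}^{N-1}l(z_i,u_i)\\
\text{subject to}\quad&z_0=\varphi_k+r_0,\qquad \mathbf z=\Pi\operatorname{col}(z_0,\mathbf u)+r_1,\\
&\mathbf z+r_2\in\mathbb X_z^{N-1}\times\mathbb X_T .
\end{aligned} \tag{2}
$$

**Definition II.2.** A *$\lambda$-relaxation* minimizes $J+l_{r,k}(r)$ in (2) over $\mathbf u$ and $r\in\mathcal R_k$ at each time $k$, and applies $u_0$. The set $\mathcal R_k$ and the penalty $l_{r,k}$ may depend arbitrarily on past and present data. We require $0\in\mathcal R_k$, $l_{r,k}(0)=0$ and $l_{r,k}(r)\ge\lambda\|r\|^2$, and that feasible problems attain their minimum.

Denote the optimal predictions at time $k$ by $z^*_{j|k}$, and let
$$e(k):=z^*_{1|k-1}-\varphi_k .$$
KDPC is the $\lambda$-relaxation with $r=(\xi e(k),0,0)$, $\xi\in[0,1]$, and penalty $\lambda\|r\|^2$. Quadratic soft state constraints and quadratically penalized free initial states are other instances.

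**Definition II.3.** Let $\varphi_{k+1}=A\varphi_k+Bu(k)$, and let the design be strict for $(A,B)$. Consider the runs with $e(0)=0$ for which (2) is initially feasible with $r=0$. A scheme *tolerates* $\Pi$ if all these runs stay feasible and satisfy $\varphi_k\to0$. Its *margin* is the supremum of the $\bar\varepsilon\ge0$ such that it tolerates every $\Pi$ with $\|\Pi-\Pi(A,B)\|<\bar\varepsilon$.

### A. Problem Statement

The theorems in [1, Sec. IV] assert that KDPC stays feasible under Assumption II.1 and, given an upper bound on the value function, is ISS with respect to $e$. In particular, $e\equiv0$ should imply $\varphi_k\to0$. Their proofs use $\Pi=\Pi(\tilde A,\tilde B)$.

**Problem II.4.** Do these guarantees hold, at least approximately, for least-squares predictors close to a rollout? If not, what margin can a $\lambda$-relaxation achieve? □

For a rollout, summing the descent inequality in the proof in [1] gives
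$$\limsup_{T\to\infty}\frac1T\sum_{k<T}l(z^*_{0|k},u(k))\le\theta\lambda\sup_k\|e(k)\|^2 \tag{3}$$
with $\theta=1$. The dependence on $\lambda$ matters, since the simulations in [1] use $\lambda=10^9$.

**Problem II.5.** What is the least $\theta$ for which (3) always holds? For a fixed design, can the gain always be made independent of $\lambda$? □

## III. LEAST-SQUARES LEARNING OF INCONSISTENT PREDICTORS

The predictor of [1] is the regression of $\operatorname{col}(\varphi_{k+1},\dots,\varphi_{k+N})$ on $\operatorname{col}(\varphi_k,u(k),\dots,u(k+N-1))$. We show that this regression does not enforce consistency, even with infinite data. Let $\mathbb U\subseteq[-\bar u,\bar u]^m$.

**Assumption III.1.** The entries of the identification input are independent copies of a bounded symmetric random variable $\nu$ whose support contains two points larger than $\bar u$.

Excitation beyond the control constraints is also used in both experiments of [1].

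**Lemma III.2.** Let Assumption III.1 hold. Suppose that observables $\varphi^\circ$ satisfy $\varphi^\circ_{k+1}=A\varphi^\circ_k+Bu(k)$, with $A$ Schur and $(A,B)$ controllable. There are $\varepsilon_0>0$, $C$ and $T_{\rm ini}$ with the following property.

Every Toeplitz $\Pi$ with $\varepsilon:=\|\Pi-\Pi(A,B)\|\le\varepsilon_0$ is the infinite-data least-squares predictor for some observables $\varphi=\varphi^\circ+n$. The function $n$ is smooth, depends only on past inputs, vanishes when they lie in $\mathbb U$, and satisfies $\sup\|n\|\le C\sqrt\varepsilon$.

If $A$ is nilpotent and $\nu$ is uniform on a finite set, a finite noiseless data record gives the same predictor.

*Proof.* We may assume $\varepsilon>0$. Choose smooth, compactly supported functions $g_0$ (odd) and $g_1$ (even) that vanish on $[-\bar u,\bar u]$ and satisfy
$$\mathbb E[\nu g_0(\nu)]=\mathbb E[\nu^2],\qquad \mathbb E[g_1(\nu)]=0,\qquad \mathbb E[g_1(\nu)^2]=1 .$$
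For a finite sequence $M_0,M_1,\dots\in\mathbb R^L$, put $n=n'+n''$, where
$$n'(k)=\sum_{j=0}^{N-1}(G_j-A^jB)\,g_0(u(k-1-j)),\qquad n''(k)=\sum_iM_i\,g_1([u(k-1-i)]_1),$$
and $g_0$ acts entrywise. By parity and independence, $n''$ is uncorrelated with $u$, $\varphi^\circ$ and $n'$ at all lags.

In stationarity, for $0\le j\le N$ and $0\le i<N$, the matrix $\mathbb E[\varphi_{k+j}u(k+i)^\top]$ equals $\mathbb E[\nu^2]G_{j-1-i}$ if $i<j$, and zero otherwise. The regression therefore returns the required $\Gamma$. Its state coefficients are $(\Sigma_j+H_j)(\Sigma_0+H_0)^{-1}$, where $\Sigma_j$ is the lag-$j$ covariance of $\varphi^\circ+n'$ and
$$H_j:=\sum_iM_{i+j}M_i^\top .$$
Controllability gives $\Sigma_0\succ0$ for small $\varepsilon$, and $\Psi_j\Sigma_0-\Sigma_j=O(\varepsilon)$. It remains to arrange
$$H_j=\Psi_jH_0+(\Psi_j\Sigma_0-\Sigma_j),\qquad j=1,\dots,N. \tag{4}$$

Let $\mathcal C$ be the set of attainable tuples $(H_0,\dots,H_N)$, within the space of tuples with $H_0$ symmetric. It is a convex cone, because concatenating two sequences with $N$ zeros between them adds their tuples. Summing over columns, it also contains the tuples of finite matrix sequences.

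Let $S=ASA^\top+I$ and $H^\circ:=(S,AS,\dots,A^NS)$. We claim that $H^\circ$ is interior to $\mathcal C$. Its entries are Fourier coefficients of the uniformly positive definite function
$$(I-Ae^{-\mathrm i\omega})^{-1}(I-Ae^{-\mathrm i\omega})^{-*}.$$
Replace them by a nearby tuple $H$, and the coefficients at negative lags by the transposes. The function stays positive definite. Its Hermitian square root has real, square-summable Fourier coefficients whose tuple is $H$, so truncation gives $H\in\overline{\mathcal C}$. A convex set in finite dimension has the same interior as its closure, which proves the claim.

Fix a polytope in $\mathcal C$ with $H^\circ$ in its interior. Set $H_0=\kappa\varepsilon S$ and define $H_j$ by (4). Then
$$H/(\kappa\varepsilon)=H^\circ+O(\varepsilon)+O(1/\kappa),$$
which lies in the polytope for a large fixed $\kappa$ and all small $\varepsilon$. Concatenating scaled sequences for the vertices realizes $H$ by a sequence of fixed length and size $O(\sqrt\varepsilon)$.

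Finally, if $A$ is nilpotent, every regression sample after the transient depends on an input window of fixed length. A periodic de Bruijn sequence [12] contains each such window exactly once per period. Its empirical moments over one period thus equal the expectations above. ∎

## IV. LIMITS OF PREDICTIVE CONTROL WITH INTERPOLATED INITIAL STATE

### A. Loss of feasibility and of convergence

We begin with a general obstruction. By *nominal MPC* we mean (2) with $\Pi=\Pi(A,B)$ and $r=0$. Its set $\mathbb X_f$ of feasible initial states is convex and has the origin in its interior.

**Proposition IV.1.** In the setting of Definition II.3, suppose that nominal MPC moves some $x\in\mathbb X_f$ to a point $x^+\in\partial\mathbb X_f$ that is linearly independent of $x$. Then KDPC has margin zero for every $\lambda$.

*Proof.* Choose $c$ with $c^\top x=0$ and $c^\top x^+=1$. In $\Pi(A,B)$, replace $\Psi$ by $\Psi(I+\varepsilon x^+c^\top)$. The problem at $x$ is unchanged, so $\varphi_1=z^*_{1|0}=x^+$ and $e(1)=0$. The constraints at time one are the nominal constraints at $(1+\varepsilon)x^+$. This point lies outside $\mathbb X_f$ for every $\varepsilon>0$, since otherwise $x^+$ would be interior. ∎

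One might still hope for approximate convergence on runs that stay feasible. To exclude this, consider the controllable, observable and nilpotent plant with $u=(a,b)$,
$$x_1^+=a,\qquad x_2^+=x_1+b,\qquad x_3^+=x_2,\qquad x_4^+=x_3,\qquad y=x_4, \tag{5}$$
with matrices $(A,B)$. Its state is a linear function of past inputs, and we take $\varphi_k=x(k)$. Fix any $N\ge4$ and the design
$$
\begin{gathered}
Q=I,\quad R=I,\quad K=0,\quad P=\operatorname{diag}(8,6,4,2),\quad \mathbb U=[-20,20]^2,\\
\mathbb X_z=[-20,20]^3\times[-1,1],\qquad \mathbb X_T=\{z:|[z]_i|\le i/4,\ i=1,\dots,4\}.
\end{gathered} \tag{6}
$$
It is strict, because $A^\top PA-P+Q=-I$ and $A\mathbb X_T\subset\operatorname{int}\mathbb X_T$.

For $z_0=x$, put $w_{-2}=x_3$, $w_{-1}=x_2$, $w_0=x_1+b_0$, and $w_i=a_{i-1}+b_i$ for $i\ge1$. The rollout is then
$$z_j=(a_{j-1},w_{j-1},w_{j-2},w_{j-3}).$$
For $\beta\in\{9,30\}$, define $\Delta^\beta$ so that $\Pi(A,B)+\varepsilon\Delta^\beta$ changes only the predicted outputs $y_j=[z_j]_4$, as follows:
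$$y_1=x_3,\qquad y_2=(1+\beta\varepsilon)x_2-\varepsilon a_0,\qquad y_j=(1+\varepsilon)w_{j-3}-\varepsilon a_{j-2}\quad(j\ge3). \tag{7}$$
This predictor is Toeplitz, and its first step is exact. With $\mathbb I:=[-\frac12,\frac12]$, define
$$\mathbb S_1=[6,10]\times\mathbb I\times[-1+\tfrac\varepsilon2,1-\tfrac\varepsilon2]\times[-1,1],\qquad
\mathbb S_2=\mathbb I\times[1-\tfrac{3\varepsilon}2,1-\tfrac\varepsilon2]\times\mathbb I\times[-1,1].$$

**Lemma IV.2.** There is $\eta\in(0,\frac12)$ such that the following statements hold for (2) at $\varphi_k=x$ whenever
$$0<\varepsilon\le\eta,\qquad \Pi=\Pi(A,B)+\varepsilon\Delta,\qquad \|\Delta-\Delta^\beta\|\le\eta,\qquad \|r\|\le\eta\varepsilon .$$

(a) If $x\in\mathbb S_1$, the problem is feasible and its optimal $u_0$ moves (5) into $\mathbb S_2$.

(b) If $x\in\mathbb S_2$ and $\beta=9$, the problem is feasible and its optimal $u_0$ moves (5) into $\mathbb S_1$.

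(c) If $x\in\mathbb S_2$ and $\beta=30$, the problem is infeasible.

*Proof.* Otherwise there is a sequence of counterexamples to one statement, with $\beta$ fixed, along which $\varepsilon\to0$, $\Delta\to\Delta^\beta$, $r=o(\varepsilon)$ and $x\to\bar x$. Along it, the predictions and constrained quantities agree with those of (7) at $z_0=x$, up to affine functions of $\mathbf u$ with coefficients $o(\varepsilon)$.

We use an elementary continuity fact. Suppose that the data of convex quadratic programs over $\mathbb U^N$ converge, the limit cost is strictly convex, and some point of $\mathbb U^N$ satisfies the limit inequalities strictly. Then the programs are eventually feasible and their minimizers converge to the limit minimizer. Indeed, strictly feasible points are eventually feasible and are dense in the limit feasible set, so every cluster point of minimizers is optimal.

Since $N\ge4$, the limit cost is
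$$\text{const}+(w_0-\bar x_1)^2+3w_0^2+F(a_0,\dots,a_{N-1},w_1,\dots,w_{N-1}), \tag{8}$$
where $F$ is a positive definite quadratic form. No limit constraint couples $w_0$ with the arguments of $F$.

*(a)* We have $y_1=x_3+o(\varepsilon)$ and $|x_3|\le1-\varepsilon/2$. Hence $|y_1|\le1$ eventually holds on all of $\mathbb U^N$ and can be dropped. The remaining limit constraints hold strictly when $a_i=w_i=0$ for all $i\ge0$.

As $\bar x_1/4>1$, the limit minimizer has $w_0=1$ and all arguments of $F$ zero. Its only active constraint is $y_3\le1$, and the cost gradient there is nonzero. That constraint is therefore eventually active along the sequence:
$$(1+\varepsilon)w_0-\varepsilon a_1+o(\varepsilon)=1 .$$
Since $a_0,a_1\to0$, we obtain $w_0=1-\varepsilon+o(\varepsilon)$. The successor $(a_0,w_0,x_2,x_3)$ eventually lies in $\mathbb S_2$, a contradiction.

*(b), (c)* Write $x_2=1-\varepsilon+s\varepsilon$ with $s\in\mathbb I$, and pass to a subsequence with $s\to\bar s$. After division by $\varepsilon$, the constraint $y_2\le1$ reads
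$$a_0\ge\beta-1+s+o(1). \tag{9}$$
For $\beta=30$ this eventually contradicts $a_0\le20$, which settles (c).

For $\beta=9$, replace $y_2\le1$ by the equivalent inequality (9). The limit constraints then hold strictly when $a_0=10$ and all other variables in (8) vanish. The limit minimizer has $w_0=\bar x_1/4\in[-\frac18,\frac18]$.

It also has $a_0=8+\bar s$. Indeed, the other constraints on the arguments of $F$ define a convex set containing zero, so any point with larger $a_0$ can be scaled down to reduce $F$. Thus $(a_0,w_0,x_2,x_3)$ eventually lies in $\mathbb S_1$, again a contradiction. ∎

We can now answer the first part of Problem II.4.

**Theorem IV.3.** Consider the plant (5) and the design (6). There is $\eta_1>0$ with the following property. Let $0<\varepsilon\le\eta_1$ and $\Pi=\Pi(A,B)+\varepsilon\Delta$, where $\|\Delta-\Delta^\beta\|\le\eta_1$. Then Assumption II.1 holds. Moreover, for all $x(0)\in[6,10]\times\mathbb I^3$ with $e(0)=0$, and however the $\xi_k\in[0,1]$ are chosen:

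1. If $\beta=9$, KDPC is feasible at all times, but $\|x(k)\|\ge6$ for every even $k$.
2. If $\beta=30$, KDPC is feasible at $k=0$ and infeasible at $k=1$.

If $\Delta=\Delta^\beta$, then $e$ vanishes along these runs. In that case $\Pi$ is the least-squares predictor of a finite noiseless record, for observables that lie within $C\sqrt\varepsilon$ of the state and equal it on all input histories in $\mathbb U$.

*Proof.* Assumption II.1 holds for small $\eta_1$ by strictness. The first block row $\Delta_1$ of $\Delta$ has norm at most $\eta_1$, and
$$e(k+1)=\xi_kAe(k)+\varepsilon\Delta_1\operatorname{col}(z^*_{0|k},\mathbf u^*(k)).$$
The last vector is bounded by a constant $C$ as long as $x(k)\in\mathbb S_1\cup\mathbb S_2$ and $\|e(k)\|\le1$. If this holds up to time $k$, then $\|A\|=1$ and $A^4=0$ give $\|e(k+1)\|\le4C\eta_1\varepsilon$.

Choose $\eta_1\le\min\{\eta,\eta/(4C)\}$. Given $\xi_k$, the input solves (2) with $r=(\xi_ke(k),0,0)$. Statements 1 and 2 now follow from Lemma IV.2 by induction.

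If $\Delta=\Delta^\beta$, then $\Delta_1=0$, so $e$ vanishes. After reducing $\eta_1$, Lemma III.2 with $\nu$ uniform on $\{\pm30,\pm40\}$ gives the last assertion. ∎

**Remark IV.4.** All these initial states are reachable with inputs in $\mathbb U$. The value function bound assumed in [1] also holds when $e=0$, by the argument for (13) below. Theorem IV.3 therefore refutes both theorems of [1] as stated for least-squares predictors. It also excludes every approximate version of the form
$$\limsup_k\|x(k)\|\le\gamma\Big(\sup_k\|e(k)\|+\|\Pi-\Pi(A,B)\|\Big),\qquad\gamma\in\mathcal K .$$
The failing directions $\Delta$ contain a ball independent of $\varepsilon$. If $\Delta$ is drawn from a fixed, everywhere positive density, the probability of failure thus stays bounded away from zero as $\varepsilon\to0$.

### B. The best margin of a penalized relaxation

The same example limits every scheme in Definition II.2.

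**Theorem IV.5.** For (5) and (6), there are $C$ and $\lambda_0$ such that every $\lambda$-relaxation with $\lambda\ge\lambda_0$ has margin at most $C/\sqrt\lambda$.

*Proof.* Take $\Pi=\Pi(A,B)+\varepsilon\Delta^9$. Let $\bar J$ bound $J$ over $z_0\in\mathbb X_z$, $\mathbf u\in\mathbb U^N$ and $\varepsilon\le\eta$, with $r=0$. For $\lambda\ge\bar J/\eta^4$, put $\varepsilon=\eta^{-1}\sqrt{\bar J/\lambda}\le\eta$.

At any $x\in\mathbb S_1\cup\mathbb S_2$, the choice $r=0$ is feasible by Lemma IV.2. The optimal correction therefore satisfies $\lambda\|r\|^2\le\bar J$, that is, $\|r\|\le\eta\varepsilon$. By Lemma IV.2 again, the state alternates between $\mathbb S_1$ and $\mathbb S_2$ forever. ∎

To attain this order, we extend the interpolation of [1], [3] from the initial state to the whole prediction. Shift the optimal plan of time $k-1$ to
$$\tilde z_j=z^*_{j+1|k-1}\ \ (j<N),\qquad \tilde z_N=A_Kz^*_{N|k-1},\qquad \tilde{\mathbf u}=\operatorname{col}(u^*_{1|k-1},\dots,u^*_{N-1|k-1},Kz^*_{N|k-1}).$$
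Define its *defect* by $d(0):=0$ and $d(k):=\tilde{\mathbf z}-\Pi\operatorname{col}(\tilde z_0,\tilde{\mathbf u})$, and use
$$r=\xi\,(e(k),d(k),0),\qquad \xi\in[0,1],\qquad l_{r,k}(r)=\lambda\|r\|^2 . \tag{10}$$
This $\lambda$-relaxation has the same decision variables as KDPC. For rollouts, $d\equiv0$ and the two schemes coincide. Let $W_k$ be the value of $J$ at the optimum, excluding the penalty.

**Theorem IV.6.** Let Assumption II.1 hold, and let (2) with (10) be feasible at $k=0$.

(i) For every predictor and every measurement sequence, the problem stays feasible and
$$W_{k+1}\le W_k-l(z^*_{0|k},u(k))+\frac\lambda2\big(\|e(k+1)\|^2+\|d(k+1)\|^2\big). \tag{11}$$

(ii) For every pair $(A,B)$ there are $c_*,C>0$ and $\tau\in(0,1)$, depending only on $(A,B)$ and the design, such that $\|\Pi-\Pi(A,B)\|\le c_*/\sqrt{1+\lambda}$ implies
$$\|\varphi_k\|\le C\tau^k\|\varphi_0\|+C\sqrt{1+\lambda}\,\max_{i\le k}\|e(i)\| .$$

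(iii) If $A$ is Schur, $c_*$ can be chosen so that, under the same condition, $\varphi_k\to0$ for the plant $\varphi_{k+1}=A\varphi_k+Bu(k)$.

*Proof. (i)* At time $k+1$, let $V(\xi)$ be the optimal value of (2) for fixed $\xi$, with $V(\xi)=\infty$ if it is infeasible. This function is convex. By (1), the shifted plan is feasible for $\xi=1$, and
$$V(1)\le W_k-l(z^*_{0|k},u(k)).$$
Put $\sigma^2=\|e(k+1)\|^2+\|d(k+1)\|^2$. Comparing the optimal $\xi$ with $\xi+t(1-\xi)$, for $t\in(0,1)$, gives
$$V(\xi)+\lambda\sigma^2\xi^2\le(1-t)V(\xi)+tV(1)+\lambda\sigma^2\big(\xi+t(1-\xi)\big)^2 .$$
Rearranging, dividing by $t$ and letting $t\to0$, we find
$$W_{k+1}=V(\xi)\le V(1)+2\lambda\sigma^2\xi(1-\xi)\le V(1)+\lambda\sigma^2/2 .$$

*(ii)* Let $\varepsilon=\|\Pi-\Pi(A,B)\|\le1$. For $\delta=\operatorname{col}(\delta_1,\dots,\delta_N)$ and $\delta_0:=0$, define the norm
$$|\delta|^2:=\sum_{j=0}^{N-1}8^j\|\delta_{j+1}-A\delta_j\|^2 .$$
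If $\delta=\mathbf z-\Pi(A,B)\operatorname{col}(z_0,\mathbf u)$ is the deviation of a plan from the rollout, then
$$\delta_{j+1}-A\delta_j=z_{j+1}-Az_j-Bu_j .$$

The optimal plan at time $k$ and its shift both have norm at most $C\sqrt{W_k}$. The deviation $\delta^*$ of the optimal plan thus satisfies $|\delta^*|\le|d(k)|+C\varepsilon\sqrt{W_k}$. Shifting lowers the index of each residual by one and appends a residual of size at most $C\varepsilon\sqrt{W_k}$. The deviation of the shifted plan differs from $d(k+1)$ by at most $C\varepsilon\sqrt{W_k}$. Hence $|d(k+1)|\le|d(k)|/\sqrt8+C\varepsilon\sqrt{W_k}$, and so
$$|d(k+1)|^2\le\tfrac14|d(k)|^2+c_1\varepsilon^2W_k . \tag{12}$$

If $z^*_{0|k}$ and $d(k)$ are small, then $\mathbf u=0$ is feasible with the optimal $\xi$, because $\mathbb X_T$ contains a ball around the origin. In all cases, compactness gives $W_k\le z^{*\top}_{0|k}Qz^*_{0|k}+C$. Together these imply
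$$W_k\le c_0\big(\|z^*_{0|k}\|^2+|d(k)|^2\big) \tag{13}$$
for some $c_0\ge q:=\lambda_{\min}(Q)$.

Choose $c_2$ with $\|\delta\|^2\le2c_2|\delta|^2$, and set $\mu=q/c_0$ and $\kappa=q+c_2\lambda$. By (11) and (13),
$$W_{k+1}\le(1-\mu)W_k+\kappa|d(k)|^2+\kappa|d(k+1)|^2+\tfrac\lambda2\|e(k+1)\|^2 .$$
Take $c_*\le1$ so small that $9\kappa c_1\varepsilon^2\le\mu/2$. By (12), the quantity $Y_k:=W_k+8\kappa|d(k)|^2$ satisfies
$$
\begin{aligned}
Y_{k+1}&\le(1-\tfrac\mu2)W_k+\tfrac{13}4\kappa|d(k)|^2+\tfrac\lambda2\|e(k+1)\|^2\\
&\le(1-\tfrac\mu2)Y_k+\tfrac\lambda2\|e(k+1)\|^2 .
\end{aligned} \tag{14}
$$
The claim follows by iteration, using $q\|z^*_{0|k}\|^2\le Y_k$, $Y_0\le c_0\|z^*_{0|0}\|^2$ and $\|\varphi_k-z^*_{0|k}\|\le\|e(k)\|$.

*(iii)* For this plant, $e(k+1)=\xi_kAe(k)+\delta_1^*$, where $\|\delta_1^*\|\le C(|d(k)|+\varepsilon\sqrt{W_k})$. Let all sums run over $0\le k\le T$. From (12) and $d(0)=0$, we have $\sum|d(k)|^2\le C\varepsilon^2\sum W_k$. Since the norms $\|A^j\|$ are summable, Young's convolution inequality gives
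$$\sum\|e(k)\|^2\le C\|e(0)\|^2+C\varepsilon^2\sum Y_k .$$
Summing (14) gives $\mu\sum Y_k\le2Y_0+\lambda\sum\|e(k)\|^2$. As $\lambda\varepsilon^2\le c_*^2$, both sums are bounded uniformly in $T$ once $Cc_*^2<\mu$. Thus $Y_k\to0$ and $e(k)\to0$, so $\varphi_k\to0$. ∎

For Schur $A$ and a strict design, (10) therefore has margin at least a constant times $(1+\lambda)^{-1/2}$. By Theorem IV.5, no $\lambda$-relaxation can guarantee a better order. This completes the answer to Problem II.4.

### C. The optimal gain for consistent predictors

For rollouts, summing (11) proves (3) with $\theta=1/2$. We now show that this is optimal. The construction uses the classical discontinuity of $(s,t)\mapsto s^2/t$ at the origin [13, Sec. 10].

**Theorem IV.7.** For every $N\ge2$ and $\theta<1/2$, there are a controllable pair $(A,B)$ with $A$ nilpotent, a design satisfying (1) for this pair, and $\lambda_0$, with the following property.

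For every $\lambda\ge\lambda_0$, some smooth plant with $\varphi_k=x(k)$ has infinite-data least-squares predictor $\Pi(A,B)$ under Assumption III.1, and has a constant KDPC run on which $x(k),z^*_{1|k-1}\in\mathbb X_z$ and
$$0<\|e(k)\|^2\le7/\lambda,\qquad\|x(k)\|\ge1,\qquad l(z^*_{0|k},u(k))>\theta\lambda\|e(k)\|^2 .$$

*Proof.* Fix $0<h<1/(12N)$ with $(3-6h)/(6+12Nh)>\theta$. For $u=(a,b)$, let $Ax+Bu=(a,x_1,b,x_3)$. Take $Q=I$, $R=I$, $\mathbb U=[-2,2]^2$, and
$$\mathbb X_z=\{x\in[-2,2]^4:\ x_2\le1,\ \ x_1-x_2+h\ge0,\ \ x_4^2\le(1-x_2)(x_1-x_2+h)\}.$$
This is a box with a rotated second-order cone constraint, and the origin is interior to it. Let
$$Kx=((1-h)x_1,0),\qquad P=\operatorname{diag}(P_1,1,2,1),\qquad P_1=\frac{2+(1-h)^2}{h(2-h)} .$$
The matrix inequality in (1) holds with equality, and $2hP_1\le3$. Let $\mathbb X_T$ consist of the points whose whole orbit under the Schur matrix $A_K$ lies in $\mathbb X_z$. This completes a design satisfying (1). Note that $\mathbb X_T$ contains every point $(x_1,x_2,0,0)\in\mathbb X_z$ with $0\le x_1\le1$.

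For $0<\delta^2\le h$ and $\omega=\delta\sqrt{h+\delta^2}$, put
$$p=(1,1-\delta^2,0,\omega),\qquad e=2(\delta^2,\delta^2,-\omega,0),\qquad x^*=p-e .$$
Both $p$ and $x^*$ lie in $\mathbb X_z$, and $\|x^*\|\ge1$. For all large $\lambda$, we can choose $\delta$ so that
$$\lambda\|e\|^2=6+12Nh<7 . \tag{15}$$

Suppose that the measurement is $x^*$ and the previous prediction is $p$. With $t=2(1-\xi)\in[0,2]$,
$$z_0=(1-t\delta^2,\ 1-\delta^2-t\delta^2,\ t\omega,\ \omega),\qquad z_1=(a_0,\ 1-t\delta^2,\ b_0,\ t\omega).$$
The constraint on $z_1$ gives $a_0\ge1-h+th$, also when $t=0$. The later constraints give $a_0\le1$ and $a_i\ge a_{i-1}-h$. Feasibility thus requires $t\le1$ and
$$a_i\ge\alpha_i(t):=1-(i+1-t)h\in(0,1] .$$

Conversely, for $t\le1$ the inputs $a_i=\alpha_i(t)$, $b_i=0$ are feasible. They are optimal for this $t$, because $J$ is a positively weighted sum of the squares $a_i^2,b_i^2$ plus terms fixed by $z_0$. Their cost is
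$$V(t)=2(1-t\delta^2)^2+(1-\delta^2-t\delta^2)^2+(2t^2+1)\omega^2+3\sum_{i=0}^{N-2}\alpha_i(t)^2+(1+P_1)\alpha_{N-1}(t)^2 .$$
Since $\omega^2\le h$, on $[0,1]$ we have
$$V'(t)\le4\omega^2+2h(3N-2+P_1)\le3+6Nh .$$
By (15), the penalty $\lambda\|e\|^2(1-t/2)^2$ has derivative below $-(3+6Nh)$ for $t<1$. The unique optimum is therefore $t=1$. It gives $u=(1,0)$, $z_1=p$ and
$$l(z_0,u)\ge3-6\delta^2\ge3-6h>\theta\lambda\|e\|^2 .$$

Finally, choose a smooth, even, compactly supported $g$ with $g(0)=0$, $g(1)=1$ and $\mathbb E[g(\nu)]=0$. Consider the plant
$$x^+=Ax+Bu+(\tfrac12Ae-e)\,g(a),\qquad y=x .$$
At the optimum $x^*=z_0-e/2$, so $Ax^*+Bu=p-\frac12Ae$ and the plant stays at $x^*$. The run is thus constant. During identification, each $g(a(k+i))$ with $i\ge0$ is uncorrelated with $x(k)$ and with all inputs, and the covariance of $x(k)$ is nonsingular by controllability. Least squares therefore returns $\Pi(A,B)$. ∎

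**Remark IV.8.** The design in Theorem IV.7 does not depend on $\lambda$. Any ISS gain $\gamma_\lambda$ that is determined by the controller alone, as in [1], must satisfy $\gamma_\lambda(\sqrt{7/\lambda})\ge1$. A linear gain must therefore grow like $\sqrt\lambda$, which matches Theorem IV.6(ii) and completes the answer to Problem II.5. For the alternative penalty $\lambda\xi^2$ with $\lambda\ge7$, the same proof works for every small $\delta$, so no such gain exists at all. This confirms by example a remark made in [1].

## V. ILLUSTRATIVE EXAMPLE

Start the plant (5) at $x(0)=(8,0,0,0)$ with the design (6). The table compares the exact predictor with (7) for $\beta=9$. The last two columns are limits as $\varepsilon\downarrow0$, taken from the proof of Lemma IV.2. No simulation is involved.

| $k$ | $x(k)$, exact | $u(k)$, exact | $x(k)$, $\varepsilon\downarrow0$ | $u(k)$, $\varepsilon\downarrow0$ |
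|---|---|---|---|---|
| 0 | $(8,0,0,0)$ | $(0,-7)$ | $(8,0,0,0)$ | $(0,-7)$ |
| 1 | $(0,1,0,0)$ | $(0,0)$ | $(0,1,0,0)$ | $(8,0)$ |
| 2 | $(0,0,1,0)$ | $(0,0)$ | $(8,0,1,0)$ | $(0,-7)$ |
| 3 | $(0,0,0,1)$ | $(0,0)$ | $(0,1,0,1)$ | $(8,0)$ |
| 4 | $(0,0,0,0)$ | $(0,0)$ | $(8,0,1,0)$ | $(0,-7)$ |

At $k=0$, both controllers place the predicted $y(3)$ on its bound. At $k=1$, the same output is predicted by another row of (7), which reports a violation of about $8\varepsilon$. That row also assigns the input $a$ a spurious effect of $-\varepsilon$. The controller therefore applies $a\approx8$, however small $\varepsilon$ is, and recreates the initial situation. Every one-step prediction is correct, so the interpolation segment is a single point and $\lambda$ has no effect.

## VI. CONCLUSIONS AND FUTURE WORKS

The guarantees of [1] do not extend from rollouts to all nearby least-squares predictors, even approximately. For stable linear plants and strict convex designs, interpolating the defect of the shifted plan restores a margin of order $\lambda^{-1/2}$. This is the best worst-case order for $\lambda$-relaxations. For rollouts with convex constraints, the average cost bound of [1] can be improved by a factor of exactly two.

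### A. Future Works

Theorem IV.5 does not cover constraint tightening or the schemes of [5]–[7]. Its example also enforces an output constraint during the dead time, as KDPC prescribes. It would be useful to characterize all designs with positive margin, beyond the obstruction in Proposition IV.1.

Our observables are nearly exact, but we do not claim that they minimize the training loss of [1]. How often trained observables produce these failures remains open, as does the dependence of the optimal margin on the horizon.
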